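# Global Optimality of Stochastic Gradient Descent for Arbitrary Labels from a Control-Theoretic Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove that stochastic gradient descent (SGD) finds a globally optimal classifier in a deep tanh network, whether or not the network can fit the labels. No overparameterization, injected noise or projection is needed. The only regularization is an arbitrarily weak weight decay toward a random initialization with zero output layer. Firstly, we show that when the gradients of the individual samples cancel, the order of the samples moves the hidden layers in a reversible way. Then, we prove that eight generic samples already generate every direction in which they can move the hidden weights, at any depth and width. Based on these facts, we show for almost all inputs and every binary labeling that SGD attains the minimum training error with probability one, from any starting point. If the labels cannot be fitted, it also comes within any prescribed distance of the infimum of the cross-entropy risk. This extends the pocket convergence theorem from a single neuron to deep networks. Finally, we show that the center of the weight decay is decisive: with decay toward zero, SGD on balanced data that are not linearly separable almost surely collapses to a constant predictor.

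**Keywords:** deep learning, non-convex optimization, fitting error, stochastic gradient descent, controllability.

## 1 Introduction

Deep neural networks are trained by local updates on a non-convex objective. Their empirical risk can have suboptimal local minima at every width [1], and it is not clear why such updates should ever find the best model. The usual explanations assume a network large enough to interpolate, or noise that pushes the weights in every direction.

Qi [2] proposed an explanation that starts from individual samples. He introduced the *fitting error*, which is the gap between the empirical risk and the risk under the model's own predictions, and bounded it in terms of per-sample gradients. He then argued that training controls this error because it drives each of those gradients to zero. However, a stationary point of the empirical risk only makes the per-sample gradients cancel. This leaves open whether following one sample at a time leads to a global optimum.

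For a single neuron the answer is classical. By the pocket convergence theorem [3, 4], the perceptron with randomly drawn samples eventually visits a weight vector of minimum training error, even on non-separable data.

This paper proves the corresponding theorem for deep networks, and cancellation is the mechanism. When the signed feature vectors of the samples cancel, a suitably weighted pass through the data returns the output layer to zero and displaces the hidden layers. The same pass in reverse order gives the opposite displacement. The hidden layers can therefore be steered freely until the data become separable. The fitting error then allows the output layer to be brought to its optimal scale.

For tanh networks of any depth, with input dimension and widths at least two and with at least nine generic inputs, we obtain the following results for every labeling:

- From almost every initialization with zero output layer, some list of training samples leads unregularized SGD arbitrarily close to the infimum of the empirical risk (Theorem 3).
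- With weak decay toward that initialization, randomly sampled SGD attains the minimum training error in finite expected time from every starting point (Theorem 3). One explicit schedule works for all these data sets and architectures (Corollary 1).

We also prove that decay toward zero has the opposite effect. With two or more hidden layers, on balanced data that are not linearly separable, all hidden weights converge to zero almost surely (Theorem 4).

Our time bound is exponential in the inverse step size, so it does not explain the speed of practical training. As in the pocket theorem, the guarantee concerns the best iterate.

The remainder is arranged as follows. Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 bounds the risk that can be reached by ordering the samples, under a regularity condition that Section 5 verifies. Section 6 bounds the hitting time of SGD. Section 7 gives applications, and Section 8 concludes.

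## 2 Related Work

Global convergence of gradient methods is known for overparameterized networks [5, 6], down to nearly the minimum number of parameters needed for interpolation [7]. These results do not apply when the labels cannot be fitted. Qi [8] developed the per-sample approach further and bounded the empirical risk above and below by the mean squared per-sample gradient.

Another line of work relies on injected noise [9, 10]. Azizian et al. [11] obtained sharp estimates of the time at which SGD reaches a global minimum. They assume a positive definite noise covariance and finite transition costs between critical points. Sampling noise from $n$ examples has rank at most $n-1$, and whether the required transitions are possible at all is the question that we address.

Shumailov et al. [12] showed experimentally that reordering the data can manipulate a model. The effect of exchanging two updates is known to be a Lie bracket [13, 14]. Marcotte et al. [15] used the Lie algebra of per-sample gradients to study conservation laws, and layered tanh networks have no such law that holds for all data [16]. Our problem has two further difficulties: the data set is fixed and may be tiny, and each gradient can be followed in one direction only. We borrow the separation of identical units by high-order brackets from ensemble control [17], and the use of limits of vector fields from geometric control [18].

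Decay toward the initialization was studied in [19]. For decay toward zero, Wang and Jacot [20] used rare runs of samples to prove that SGD on deep linear networks is eventually absorbed near low-rank matrices, and they asked about nonlinear networks. Chen et al. [21] studied the local attraction of SGD to symmetric subnetworks. The proof of Theorem 4 builds on both ideas.

## 3 Preliminaries

The training set is $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $1\le i\le n$, and $X=(x_1,\dots,x_n)$. The network has $L\ge1$ hidden layers of widths $m_1,\dots,m_L$, and $m=m_L$. We assume throughout that $d\ge2$ and every $m_l\ge2$. Writing $\bar v=(v,1)$, we set
$$h^0=x,\qquad z^l=W_l\bar h^{l-1},\qquad h^l=\tanh z^l,\qquad f_\theta(x)=a\cdot\bar h^L .$$
Here $W_l=(U_l,b_l)$ consists of weights and biases, $W=(W_1,\dots,W_L)\in\mathbb R^P$, and $\theta=(a,W)$. The activation of unit $j$ of layer $l$ on sample $i$ is $h^l_{ij}$.

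Define the signed features, margins and losses by
$$v_i(W)=y_i\bar h_i^L,\qquad g_i(\theta)=a\cdot v_i(W),\qquad \ell_i=\varphi(g_i),\qquad \varphi(t)=\log(1+e^{-t}).$$
The empirical risk is $\mathcal R=\frac1n\sum_i\ell_i$, with infimum $\mathcal R^*$. The training error $\mathrm{err}(\theta)$ is the fraction of samples with $g_i\le0$, and its minimum is $\mathrm{err}^*$. The sets $\{\mathrm{err}=\mathrm{err}^*\}$ and $\mathcal Z=\{\mathrm{err}=0\}$ are open, and $\mathcal Z$ may be empty.

The model risk of [2] is the mean entropy of the predictions. The entropy at margin $t$ is $\varphi(t)-t\varphi'(t)$, so the fitting error equals
$$\mathrm{fit}(\theta)=\Big|\frac1n\sum_i g_i\varphi'(g_i)\Big|=|a\cdot\nabla_a\mathcal R|. \tag{1}$$

Fix a *center* $\theta^\circ=(0,W^\circ)$. SGD with step size $\eta$ and weight decay $\lambda\ge0$ is
$$\theta_{k+1}=\theta_k-\eta\big(\nabla\ell_{i_k}(\theta_k)+\lambda(\theta_k-\theta^\circ)\big). \tag{2}$$
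Unless a list of indices is specified, the $i_k$ are independent and uniform.

**Definition 1 (Reachable set).** $\mathcal A$ is the closure of the set of points obtained from $\theta^\circ$ by following finitely many of the flows $\dot\theta=-\nabla\ell_i$ forward in time. We put $\mathcal A_0=\{W:(0,W)\in\mathcal A\}$.

**Definition 2 (Order fields).** The order fields on $\mathbb R^P$ are
$$Y_{ik}(W)=\sum_{j=1}^m\big(h^L_{ij}\nabla h^L_{kj}-h^L_{kj}\nabla h^L_{ij}\big).$$
A direction in $\mathbb R^P$ is *movable* if its first-layer rows lie in the span of the $\bar x_i$. The movable directions form a subspace $E$.

The order fields and their iterated Lie brackets take values in $E$. Every network agrees on the training set with one whose hidden weights lie in $W^\circ+E$.

**Definition 3 (Regular weights).** $W$ is regular if:

- (R1) the vectors $v_i(W)$ span $\mathbb R^{m+1}$;
- (R2) for every $\alpha\ne0$, the gradients $\nabla_\theta g_i(\alpha,W)$ of the samples with $g_i(\alpha,W)=0$ are linearly independent;
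- (R3) the order fields and their iterated brackets span $E$ at $W$.

Regularity does not depend on the labels. We use three known results. A *normal* of a closed set $A$ at $z\in A$ is a vector $\nu$ such that $\nu\cdot(z'-z)\le C\|z'-z\|^2$ for some $C$ and all $z'\in A$.

**Lemma 1 (Bony–Brezis [22, 23]).** Let $A$ be closed, and let $V$ be a smooth vector field on an open set $O$. Forward trajectories of $V$ in $O$ that start in $A$ stay in $A$ if and only if $\nu\cdot V(z)\le0$ for every $z\in A\cap O$ and every normal $\nu$ at $z$.

**Lemma 2 (Chow–Rashevskii [18]).** Suppose that smooth vector fields on an open subset $O$ of an affine space, together with their iterated brackets, span the tangent space at $z$. Then all points near $z$ can be reached from $z$ by following their flows forward and backward inside $O$.

**Lemma 3 (Ax [24]).** Let $z_1,\dots,z_N$ be real-analytic functions on $\mathbb R^d$ that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(z_1,\dots,z_N,e^{z_1},\dots,e^{z_N})$ has transcendence degree at least $N+r$ over $\mathbb R$, where $r$ is the generic rank of the Jacobian of $(z_1,\dots,z_N)$.

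## 4 Bound on Reachable Risk

In this section, we show that $\mathcal A$ contains nearly optimal networks when there are enough regular weights.

Call a field $\sum_iu_i(\theta)\nabla g_i$ *admissible* if the $u_i$ are smooth and non-negative. Since $-\nabla\ell_i$ is a positive multiple of $\nabla g_i$, Lemma 1 shows that admissible trajectories cannot leave $\mathcal A$. Note that $\nabla g_i=(v_i,Dv_i^\top a)$. If $W\in\mathcal A_0$ and $\alpha=\sum_iu_iv_i(W)$ with constants $u_i\ge0$, following $\sum_iu_i\nabla g_i$ for a short time $s$ therefore gives a point
$$\theta_s=\big(s\alpha+O(s^3),\;W+O(s^2)\big)\in\mathcal A. \tag{3}$$

Let $\mathcal O$ be the open set of $W$ at which every vector of $\mathbb R^{m+1}$ is a non-negative combination of the $v_i(W)$. Equivalently, (R1) holds and there is a *positive relation* $\sum_i\mu_iv_i(W)=0$ with all $\mu_i>0$.

**Lemma 4.** Inside $\mathcal O$, the set $\mathcal A_0$ is invariant under the flows of both $Y_{ik}$ and $-Y_{ik}$.

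*Proof.* Let $W\in\mathcal A_0\cap\mathcal O$, let $\mu$ be a positive relation, and let $\prec$ be an ordering of the samples. Starting at $(0,W)$, follow each $\nabla g_k$ for time $\delta\mu_k$, in this order. Throughout, $a=O(\delta)$ and the hidden weights move by $O(\delta^2)$. While sample $k$ is used, the mean of $a$ is, up to $O(\delta^3)$,
$$\delta\Big(\sum_{i\prec k}\mu_iv_i+\tfrac12\mu_kv_k\Big)=\frac\delta2\Big(\sum_{i\prec k}\mu_iv_i-\sum_{i\succ k}\mu_iv_i\Big).$$
The pass therefore ends at $(O(\delta^3),\,W+\delta^2\Delta_\prec+O(\delta^4))$, where
$$\Delta_\prec=\frac12\sum_{i\prec k}\mu_i\mu_ky_iy_kY_{ik}(W).$$

We next remove the remainder in $a$. Let $V$ be the matrix with columns $v_i$, and $V^+$ its pseudoinverse. For a large constant $\Lambda$ and any unit vector $e$, the coefficients $u=V^+e+\Lambda(I-V^+V)\mu$ are positive and bounded near $W$, and they give $\dot a=e$. So $a$ can be returned to zero in time $O(\delta^3)$, during which the hidden weights move by $O(\delta^6)$.

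Thus $\mathcal A_0$ contains a point $W+\delta^2\Delta_\prec+O(\delta^4)$, and every normal $\nu$ of $\mathcal A_0$ at $W$ satisfies $\nu\cdot\Delta_\prec\le0$. Reversing the ordering changes the sign of $\Delta_\prec$, so $\nu\cdot\Delta_\prec=0$ for every ordering. Comparing two orderings that differ by exchanging adjacent samples $i,k$ gives $\nu\cdot Y_{ik}=0$. Lemma 1 completes the proof. ∎

**Lemma 5.** Suppose that $W\in\mathcal A_0$ satisfies (R2) and admits no positive relation. Then $\mathcal A$ meets $\mathcal Z$.

*Proof.* By Stiemke's theorem of the alternative, some $\alpha'$ has $\alpha'\cdot v_i\ge0$ for all $i$, with one inequality strict. Let $\alpha$ be its projection onto the cone generated by the $v_i$. Then $\alpha\cdot v_i\ge\alpha'\cdot v_i$ for all $i$, so $\alpha\neq0$. Put $S=\{i:\alpha\cdot v_i=0\}$ and take $\theta_s$ from (3). If $S$ is empty, then $\theta_s\in\mathcal Z$ for small $s$.

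Otherwise, (R2) gives a ball $B$ about $(\alpha,W)$ and $c>0$ with two properties. On $B$, the margins outside $S$ are positive, and every convex combination of the $\nabla g_i$, $i\in S$, has norm at least $c$. Since $g_i$ is linear in $a$, the same holds on $B_s=\{(sa,W'):(a,W')\in B\}$ for $s\le1$, with $cs$ in place of $c$. Consider
$$G=-s^3\log\sum_{i\in S}e^{-g_i/s^3}\le\min_{i\in S}g_i .$$
By (3), $G(\theta_s)\ge-O(s^3)$. The unit field $\nabla G/\|\nabla G\|$ is admissible on $B_s$ and increases $G$ at rate at least $cs$. It makes $G$ positive within distance $O(s^2)$. The distance from $\theta_s$ to the complement of $B_s$ is of order $s$, so for small $s$ this happens inside $B_s$. All margins are then positive. ∎

Formula (3) produces only very small output layers. The fitting error removes this restriction.

**Lemma 6.** Let $\mathcal R_s(a,W)=\mathcal R(sa,W)$. Then $J(s)=\inf_{\mathcal A}\mathcal R_s$ does not depend on $s>0$.

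*Proof.* The field $-\nabla\mathcal R_s$ is admissible. Follow it from any $\theta\in\mathcal A$. Since $\mathcal R_s\ge0$, the flow exists for all positive times and $\int_0^\infty\|\dot\theta\|^2<\infty$. Hence $\|a(t)\|^2=o(t)$. Moreover,
$$\tfrac{d}{dt}\tfrac12\|a\|^2=-a\cdot\nabla_a\mathcal R_s .$$
By (1) and the mean value theorem, $\mathrm{fit}(sa(t),W(t))$ takes arbitrarily small values.

We have $t^2\varphi''(t)\le t^2e^{-|t|}\le1$. Taylor's theorem therefore gives, for $|\tau|\le\frac12$,
$$\mathcal R_{(1+\tau)s}(a,W)\le\mathcal R_s(a,W)+|\tau|\,\mathrm{fit}(sa,W)+2\tau^2 .$$
As $\mathcal R_s$ decreases along the flow, $J((1+\tau)s)\le J(s)+2\tau^2$. Apply this $k$ times with $1+\tau=(s'/s)^{1/k}$ and let $k\to\infty$. We obtain $J(s')\le J(s)$ for all $s,s'>0$. ∎

**Theorem 1 (Bound on reachable risk).** Suppose that a dense set of points of $W^\circ+E$ are joined to $W^\circ$ by segments of regular weights. Then, for every labeling,
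$$\inf_{\mathcal A}\mathcal R=\mathcal R^*,\qquad \min_{\mathcal A}\mathrm{err}=\mathrm{err}^*. \tag{4}$$

*Proof.* If $\mathcal A$ meets $\mathcal Z$, then $J(s)\to0$ as $s\to\infty$, and (4) follows from Lemma 6.

Assume that it does not, and let $W_t$, $0\le t\le1$, be one of the segments. The set of $t$ with $W_t\in\mathcal A_0$ is closed and contains $0$. For such a $t$, Lemma 5 provides a positive relation, so $W_t\in\mathcal O$. By (R3) and Lemmas 2 and 4, $\mathcal A_0$ contains a neighborhood of $W_t$ in $W^\circ+E$. The set of these $t$ is thus also open, and $W_1\in\mathcal A_0\cap\mathcal O$.

Formula (3) now applies at $W_1$ with every $\alpha$. Consequently, $\{(sa,W):(a,W)\in\mathcal A,\ s>0\}$ is dense in $\mathbb R^{m+1}\times(W^\circ+E)$. This gives $\inf_sJ(s)=\mathcal R^*$, and Lemma 6 yields the first equality. The second follows because $\{\mathrm{err}=\mathrm{err}^*\}$ is open and unchanged by positive rescaling of $a$. ∎

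## 5 Regularity of Deep Networks

This section verifies the hypothesis of Theorem 1. Call $W$ *irrational* if the rows of each $U_l$ are linearly independent over $\mathbb Q$.

**Lemma 7.** If $W$ is irrational, the coordinates of $x,h^1,\dots,h^L$ are algebraically independent functions of $x$.

*Proof.* Suppose that this holds up to layer $l-1$. A relation $\sum_{k\le l}q_k^\top z^k=\text{const}$ with rational $q_k$ forces $q_k^\top U_k=0$, and so $q_k=0$. Lemma 3 therefore applies to the $N=m_1+\dots+m_l$ functions $2z^k_j$, whose Jacobian has rank $r=\operatorname{rank}U_1$.

The field in that lemma is generated by $r$ independent linear forms in $U_1x$ and the $N$ activations. These $N+r$ functions must then be algebraically independent. They depend only on $U_1x$, so adjoining $d-r$ complementary linear forms preserves independence. ∎

For a family of analytic vector fields, its *module* consists of the combinations, with analytic coefficients, of the fields and their iterated brackets. It is closed under brackets. The family *generates* a subspace $F$ at a point if all its fields take values in $F$ and the module spans $F$ there. Near that point the module then contains every analytic field with values in $F$.

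In the next two lemmas, *generic* means outside the zero set of a nonzero analytic function of all parameters. To prove generic generation, it suffices to give one example in which the $\bar x_i$ have maximal rank.

**Lemma 8.** Fix $r\ge1$ and $\tau\ne0$. For $1\le i\le4$ and $\gamma_{ij}>0$, let $A_i$ be the field on $(\mathbb R^{d+1})^r$ whose $j$-th component is $\phi_{ij}\bar x_i$, where $\phi_{ij}=\gamma_{ij}e^{\tau w_j\cdot\bar x_i}$. Generically, the differences $A_i-A_k$ generate $\operatorname{span}(\bar x_1,\dots,\bar x_4)^r$.

*Proof.* Rescale so that $\tau=1$, and work at $w=0$ with distinct $\gamma_{ij}$. Write $\bar x_2=\kappa\bar x_1+x^\perp$ with $x^\perp\perp\bar x_1$, and suppose that $\kappa$ is not an integer. The $j$-th component of $(\operatorname{ad}A_1)^pA_2$ is $\phi_{1j}^p\phi_{2j}\,t_p$, where $t_0=\bar x_2$ and
$$t_{p+1}=(p+\kappa)\|\bar x_1\|^2t_p-(\bar x_1\cdot t_p)\bar x_1 .$$
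By induction, $t_p$ is a nonzero multiple of $\kappa(\kappa-1)\bar x_1+(p+\kappa-1)x^\perp$. The sequences $(\gamma_{1j}^p)_{p\ge1}$ and $(p\gamma_{1j}^p)_{p\ge1}$ are linearly independent. Hence the brackets with $p\ge1$ span $\operatorname{span}(\bar x_1,\bar x_2)^r$.

Choose $x_1=e_1+e_2$, $x_2=e_1$, $x_3=-e_1$ and a generic $x_4$. Then $\kappa=2/3$, and $\bar x_3$ is orthogonal to $\bar x_1$ and $\bar x_2$. So $A_3$ commutes with $A_1$ and $A_2$, and the brackets above equal $(\operatorname{ad}(A_1-A_3))^p(A_2-A_3)$. The module of the differences therefore contains $A_1$, and hence every $A_i$. Applying the first paragraph to $A_3,A_4$ finishes the proof. ∎

**Lemma 9.** For $n=8$, the order fields generate $E$ for generic $(X,W)$.

*Proof.* **Offsets.** Allow each sample its own constant offsets, so that $h_i^l=\tanh(W_l\bar h_i^{l-1}+\beta_i^l)$. Since $\tanh'=1-\tanh^2$, the brackets of the order fields are polynomials in the weights, inputs and activations. These polynomials do not depend on $\beta$.

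A minor of brackets that is nonzero for some offsets is therefore a nonzero polynomial. Fix an irrational $W$ at which it is not identically zero. By Lemma 7, applied to one sample at a time, it is nonzero for some inputs with $\beta=0$. We may thus choose the offsets freely.

**Saturation.** Arrange the samples in a $2\times2$ table with two samples in each cell. Let $\Pi$ be the partition into rows or into columns. Put $\sigma^1=(1,1,\dots,1)$ and $\sigma^2=(-1,1,\dots,1)$, and let $\sigma_i=\sigma^q$ on the $q$-th block of $\Pi$. To *saturate layer $l$ along $\Pi$*, take $\beta^l_{ij}=-\frac12\sigma_{ij}\log(\delta\gamma_{ij})$ with $\gamma_{ij}>0$. Writing $w_j$ for the rows of $W_l$, we get
$$h^l_{ij}=\sigma_{ij}+\delta\psi_{ij}+O(\delta^2),\qquad \psi_{ij}=-2\sigma_{ij}\gamma_{ij}\exp(-2\sigma_{ij}\,w_j\cdot\bar h_i^{l-1}).$$
These activations extend analytically to $\delta=0$.

We may form brackets and analytic combinations, divide by $\delta$ when the quotient is analytic, and finally set $\delta=0$. The resulting *limit fields* are closed under brackets and analytic combinations. If they span a space of a given dimension, the original module has at least that rank for small $\delta>0$.

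Let $\mathcal C_\Pi$ be the space of $c\in\mathbb R^8$ with zero sum on each block, and put $F_c^j=\sum_ic_i\nabla\psi_{ij}$ for $c\in\mathcal C_\Pi$. We prove two statements for either partition, with generic weights, inputs, lower offsets and $\gamma$.

- $(A_l)$ The fields $F_c^1$ generate all movable directions in $w_1,W_1,\dots,W_{l-1}$.
- $(B_l)$ The fields $F_c^1$ and $\sum_{j\ge2}F_c^j$ generate all movable directions in $W_1,\dots,W_l$.

For $l=1$, both follow from Lemma 8, applied on each block to unit $1$ and to the remaining units.

**$(B_{l-1})$ implies $(A_l)$.** By symmetry, let layer $l$ use the rows. Write $w_1=(u,b)$ and $z_i=w_1\cdot\bar h_i^{l-1}$. Then $\nabla\psi_{i1}=\phi_i\nabla z_i$, with $\phi_i=4\gamma_{i1}e^{-2\sigma_{i1}z_i}$. So the module contains $\sum_ip_i\nabla z_i$ whenever $p$ is analytic and
$$\sum_{i\text{ in a row}}p_i/\phi_i=0\quad\text{for both rows}. \tag{5}$$
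Take the $\gamma_{i1}$ distinct. Saturate layer $l-1$ along the columns, and mark its quantities with a tilde. On column $q$,
$$\nabla z_i=T_q+\delta\nabla(u\cdot\tilde\psi_i)+O(\delta^2),$$
where $T_q$ is the constant field $(\sigma^q,1)$ in the variable $w_1$.

Let $c$ be a constant vector supported on one column. Add a multiple of $(1,-1)$ on each cell of the other column so that (5) holds. This is possible analytically near $\delta=0$, because the two values of $\phi_i$ in a cell differ. At $\delta=0$, the values of $z_i$ on the two columns differ by $2u_1$. The completed vector therefore has the form
$$p=c+e^{4u_1}c'+e^{-4u_1}c''$$
with constant $c',c''$.

If $c$ has sum one, the limit field is $T_q$. In particular, $\partial_{u_1}=(T_1-T_2)/2$ is a limit field. If $c$ has sum zero, division by $\delta$ gives the limit field
$$G_c+e^{4u_1}G_{c'}+e^{-4u_1}G_{c''},\qquad G_c=\sum_j\Big(\sum_ic_i\tilde\psi_{ij}\Big)\partial_{u_j}+\sum_ju_j\tilde F^j_c .$$
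Each $G$ is affine in $u_1$. The three terms thus lie in generalized eigenspaces of $\operatorname{ad}\partial_{u_1}$ with eigenvalues $0,4,-4$, and a polynomial in this operator extracts $G_c$. Hence $G_c$ is a limit field for every $c$ with zero column sums. So are
$$[\partial_{u_1},G_c]=\tilde F_c^1,\qquad [T_1,G_c]=\sum_j\tilde F_c^j .$$

By $(B_{l-1})$, we obtain all movable directions in the lower layers, and may remove the second sum from $G_c$. Take $c=e_i-e_k$ with $i,k$ in one column. Since $\bar h_i^{l-2}$ and $\bar h_k^{l-2}$ are linearly independent, some movable direction in row $j$ of $W_{l-1}$ changes $\tilde\psi_{ij}$ and fixes $\tilde\psi_{kj}$. Differentiating in that direction isolates $\partial_{u_j}$. Finally, $T_1$ supplies $\partial_b$. This proves $(A_l)$.

**$(A_l)$ implies $(B_l)$ for $l\ge2$.** The module contains the $(w_2,\dots,w_{m_l})$-component of $\sum_{j\ge2}F_c^j$, and all its derivatives in movable lower directions. Suppose that $(\zeta_j)_{j\ge2}$ annihilates them, and take $c=e_i-e_k$ within a block. By analyticity, $\chi_i(h_i^{l-1})=\chi_k(h_k^{l-1})$ as the lower weights vary in movable directions, where
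$$\chi_i(h)=\sum_{j\ge2}\gamma_{ij}e^{-2w_j\cdot\bar h}\,\zeta_j\cdot\bar h .$$
As above, $h_i^{l-1}$ can range over an open set while $h_k^{l-1}$ stays fixed. Thus $\chi_i$ is constant. Its exponentials generically have distinct nonzero frequencies, so every $\zeta_j=0$. This proves $(B_l)$.

**The last layer.** Saturate layer $L$ along $\Pi$. For $c\in\mathcal C_\Pi$,
$$\delta^{-1}\sum_kc_kY_{ik}\longrightarrow\sum_j\sigma_{ij}F_c^j=\pm F_c^1+\sum_{j\ge2}F_c^j .$$
Both signs occur, so $(B_L)$ proves the lemma. ∎

Genericity is not sufficient for Theorem 1, because a hypersurface of exceptional weights could block the segments. We must show that there is no such hypersurface.

Call a set of pairs $(X,W)$ *thin* if it is covered by countably many submanifolds of codimension at least two. The zero set of a nonzero analytic function on a connected analytic manifold is covered by countably many connected analytic hypersurfaces. A proper analytic subset of such a hypersurface is therefore thin.

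Let $t_1,\dots,t_{N+1}$ be analytic functions of $(X,W)$ with values in $\mathbb R^N$. Call $t_k$ *fresh* if there is a block of variables with two properties: $t_1,\dots,t_{k-1}$ do not depend on it, and from any point outside a thin set, varying this block makes the values of $t_k$ span $\mathbb R^N$. Let $M_r$ be the leading $r\times r$ block of $(t_1,\dots,t_{N+1})$.

**Lemma 10.** Suppose that, for some $0\le r\le N$, $\det M_r\not\equiv0$ and $\operatorname{rank}M_r\ge r-1$ outside a thin set. If every $t_k$ with $k>r$ is fresh, then $t_1,\dots,t_{N+1}$ span $\mathbb R^N$ outside a thin set.

*Proof.* Cover $\{\det M_r=0\}$ by connected hypersurfaces that are cylinders in the block of $t_{r+1}$. On each, choose a point outside the exceptional thin sets. By varying the block, we can give the first $r$ rows of $(t_1,\dots,t_{r+1})$ rank $r$. So this rank fails only on a thin set. If $r<N$, it follows that $\operatorname{rank}M_{r+1}\ge r$ outside a thin set, and freshness gives $\det M_{r+1}\not\equiv0$. Now use induction. ∎

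**Theorem 2 (Regular segments).** Let $n\ge\max(9,m+2)$. For almost every $(X,W^\circ)$, the hypothesis of Theorem 1 holds.

*Proof.* Since $d$ and all widths are at least two, the following events are thin:

- $W$ is not irrational;
- some $U_l$ has a zero column;
- $h_i^l=h_k^l$ for some $i\ne k$ and $l\ge0$.

For the last event, consider the first such layer. Either $x_i=x_k$, or $U_l$ annihilates a nonzero vector determined by the lower layers.

**Conditions (R1) and (R2).** Apply Lemma 10 with $r=0$ and the inputs as blocks. Freshness follows from Lemma 7. Outside a thin set, any $m+2$ of the $\bar h_i^L$ span $\mathbb R^{m+1}$, which gives (R1). In the same way, any three of the vectors $(1,h^L_{ij})$ with fixed $j$ span $\mathbb R^2$. So no unit of layer $L$ takes the same value on three samples.

Fix $m+1$ samples and a unit $j$, and consider the $m+2$ columns
$$\mathbf 1,\quad (h^L_{ij})_i,\quad ((h^L_{ij})^2)_i,\quad (h^L_{ik})_i\ \ (k\ne j).$$
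The leading $3\times3$ block is a Vandermonde matrix. It is generically invertible and has rank at least two outside a thin set. Each later column is fresh, with row $k$ of $W_L$ as its block. Indeed, choose $u$ so that the numbers $u\cdot h_i^{L-1}$ are distinct. The functions $\tanh(u\cdot h_i^{L-1}+b)$ are then rational in $e^{2b}$ with distinct poles, and so are linearly independent. By Lemma 10, the $m+1$ rows are linearly independent outside a thin set.

Now let $\alpha\ne0$. At most $m+1$ margins vanish at $(\alpha,W)$. If any does, then $\alpha_j\ne0$ for some $j\le m$. The gradient of $f_\theta(x_i)$ includes the coordinates $\bar h_i^L$ and $\alpha_j(1-(h^L_{ij})^2)$, and (R2) follows.

**Condition (R3).** Let $\mathcal B$ be the analytic set on which the rank of the brackets is less than the generic dimension of $E$. For each set $I$ of eight samples, Lemma 9 gives a nonzero minor $Q_I$ that depends only on $W$ and $(x_i)_{i\in I}$. If the $\bar x_i$ have maximal rank and every $Q_I\ne0$, the subspaces generated by these sets add up to $E$. In particular, $\mathcal B$ is a null set.

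The set $\mathcal B$ is invariant under the flow of every order field. This is because the pullback of a bracket by such a flow is analytic in time, and its Taylor coefficients are again brackets.

Cover $\{Q_I=0\}$ by connected hypersurfaces $\Gamma$ that are cylinders in the inputs outside $I$. If the normal of $\Gamma$ has zero $W$-component everywhere, Sard's theorem shows that $\Gamma$ projects to a null set of inputs, which we discard. Otherwise, choose a point of $\Gamma$ outside the preceding thin sets at which this component $\xi$ is nonzero. Fix $k\notin I$. We claim that $\xi\cdot Y_{ik}\neq0$ for some $i\in I$ and some $x_k$.

Let a dot denote differentiation along $\xi$. Then
$$\xi\cdot Y_{ik}=\sum_j\Big(h^L_{ij}\big(1-(h^L_{kj})^2\big)\dot z^L_{kj}-h^L_{kj}\dot h^L_{ij}\Big).$$
If the claim fails, Lemma 7 makes these expressions zero as polynomials in the input and activations of sample $k$. The coefficient of $(h^L_{kj})^2$ gives $\dot z^L_{kj}\equiv0$, since $h^L_{ij}\ne0$ for some $i\in I$. For $l\ge2$,
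$$\dot z_k^l=U_l\operatorname{diag}\big(1-(h_k^{l-1})^2\big)\dot z_k^{l-1}+\xi_l\bar h_k^{l-1}.$$
If this vanishes, the coefficients of the squares give $\dot z_k^{l-1}\equiv0$, because $U_l$ has no zero column. Then $\xi_l=0$. Descending to $\dot z_k^1=\xi_1\bar x_k$ gives $\xi=0$, a contradiction.

Some order field is therefore transverse to $\Gamma$ at some point. If $\Gamma\subset\mathcal B$, its flow would sweep out an open subset of $\mathcal B$, which is impossible. Hence $\Gamma\cap\mathcal B$ is thin.

**Segments.** Apart from a null set of inputs, the non-regular pairs form a thin set. Let $\pi_X$ be the orthogonal projection onto $E$, which is smooth on the inputs of maximal rank. Consider the triples $(X,W^\circ,\xi)$ for which some $W^\circ+t\pi_X\xi$ is not regular. They are smoothly parameterized by a point of the thin set, by $\xi\in\mathbb R^P$ and by $t$. This uses at most $nd+2P-1$ parameters, so these triples form a null set. Fubini's theorem completes the proof. ∎

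## 6 Bound on Hitting Time

In this section, we pass from chosen lists of samples to random sampling. The next lemma shows that SGD can always return to the center, unless it classifies the data correctly on the way.

**Lemma 11.** Fix the architecture, the data, any $W^\circ$ and $\rho\in(0,1]$. There is a constant $C$ such that the following hold for $0<\lambda\le1$, $R\ge2$ and $\|\theta_0-\theta^\circ\|\le R$.

1. Every trajectory of (2) with $\eta\lambda\le1$ stays within $(R/\lambda)^C$ of $\theta^\circ$. This remains true for varying parameters with $\lambda_k\ge\lambda$ and $\eta_k\lambda_k\le1$.
2. If $\eta\le\lambda^3/C$ and every step uses a sample with $g_i\le0$, then the trajectory comes within $\rho$ of $\theta^\circ$ in at most $\frac{C}{\eta\lambda}\log\frac R\lambda$ steps.

*Proof.* Since $|\varphi'|$, $|\tanh|$ and $|\tanh'|$ are at most one,
$$\|\nabla_a\ell_i\|\le\sqrt{m+1},\qquad \|\nabla_{W_l}\ell_i\|\le C_1\|a\|\prod_{l'>l}\|W_{l'}\|.$$
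If the gradient of a layer is bounded by $B$, its distance $D_k$ from the center satisfies
$$D_{k+1}\le(1-\eta\lambda)D_k+\eta B\le\max(D_k,B/\lambda). \tag{6}$$
Applying this to $a,W_L,\dots,W_1$ in turn proves part 1.

For part 2, the condition $g_i\le0$ gives
$$\|a_{k+1}\|^2\le(1-\eta\lambda)\|a_k\|^2+(m+1)\eta^2 .$$
Choose $C_0\ge1$ such that $\|\nabla_{W_l}\ell_i\|\le C_0\|a\|$ whenever the higher hidden layers are within distance one of the center. Put $\rho_1=\rho/(2C_0(L+1))$, and assume $(m+1)\eta\le\rho_1^2\lambda^3/2$.

After $O(\frac1{\eta\lambda}\log\frac R\lambda)$ steps, $\|a\|\le\rho_1\lambda$ holds from then on. By (6), a further period of the same order brings $W_L$ permanently within $2C_0\rho_1$ of its center. Repeating this for $W_{L-1},\dots,W_1$ proves the claim. ∎

**Theorem 3 (Bound on hitting time).** Let $n\ge9$. For almost every $(X,W^\circ)$, the following hold for every labeling and every $\varepsilon>0$. Let $\mathcal G$ be either $\{\mathrm{err}=\mathrm{err}^*\}$ or $\{\mathcal R<\mathcal R^*+\varepsilon\}$.

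1. For all small $\eta$, some list of $O(1/\eta)$ samples leads SGD with $\lambda=0$ from $\theta^\circ$ into $\mathcal G$.
2. There is a constant $C$ such that, if $0<\lambda\le1/C$ and $0<\eta\le\lambda^3/C$, then randomly sampled SGD from any $\theta_0$ almost surely visits $\mathcal G\cup\mathcal Z$ infinitely often. The time $\tau$ of the first visit satisfies
$$\mathbb E\,\tau\le\exp\Big(\frac{C}{\eta\lambda}\log\frac{2+\|\theta_0-\theta^\circ\|}{\lambda}\Big).$$

The constants depend on the architecture, the data, $W^\circ$ and $\varepsilon$.

*Proof.* If $n\ge m+2$, Theorems 1 and 2 give (4). If $n\le m+1$, Lemma 7 shows that the $v_i(W^\circ)$ are linearly independent for almost every $(X,W^\circ)$. Lemma 5 then applies at $W^\circ$, and Lemma 6 again gives (4).

The open set $\mathcal G$ therefore meets $\mathcal A$. Hence a finite sequence of per-sample flows, of durations $t_1,\dots,t_r$, leads from $\theta^\circ$ into $\mathcal G$. Use the corresponding samples $\lceil t_1/\eta\rceil,\dots,\lceil t_r/\eta\rceil$ times. By the convergence of Euler's method and Grönwall's inequality, there is $\rho\in(0,1]$ such that this list leads into $\mathcal G$ whenever $\eta\le\rho$, $0\le\lambda\le\rho$ and the starting point is within $\rho$ of $\theta^\circ$. This proves part 1.

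For part 2, put $R=2+\|\theta_0-\theta^\circ\|$. From any state of the process, choose misclassified samples for as long as possible. Either we enter $\mathcal Z$, or Lemma 11 brings us within $\rho$ of $\theta^\circ$, where we append the list above. By both parts of that lemma, the total length is at most
$$N=O\Big(\frac1{\eta\lambda}\log\frac R\lambda\Big),$$
uniformly over the states that can occur. Conditionally on the past, each block of $N$ random steps therefore visits $\mathcal G\cup\mathcal Z$ with probability at least $n^{-N}$. Visits occur infinitely often, and $\mathbb E\tau\le Nn^N$. ∎

## 7 Application to Deep Learning

We now discuss what these results imply for non-convex optimization, expected risk and weight decay.

### 7.1 Non-convex Optimization without Overparameterization

Theorem 3 places no condition on the ratio of parameters to samples. Its hyperparameters depend on the data, but one schedule serves all cases.

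**Corollary 1 (Pocket theorem for deep networks).** Run (2) in phases $s=1,2,\dots$, where phase $s$ has $\lambda=1/s$, $\eta=1/s^4$ and length $2^{s^6}$. Let $n\ge9$. For almost every $(X,W^\circ)$, every labeling and every starting point, almost surely $\mathrm{err}(\theta_k)=\mathrm{err}^*$ infinitely often. If $\mathrm{err}^*>0$, then also $\liminf_k\mathcal R(\theta_k)=\mathcal R^*$ almost surely.

*Proof.* By Lemma 11, the iterates in phase $s$ are polynomially bounded in $s$. For large $s$, the proof of Theorem 3 applies with $N=O(s^5\log s)$. The probability of missing $\mathcal G\cup\mathcal Z$ during that phase is at most $\exp(-\lfloor2^{s^6}/N\rfloor n^{-N})$, which is summable. Apply the Borel–Cantelli lemma to both targets and to a sequence $\varepsilon\to0$. ∎

### 7.2 Expected Risk

Suppose that the samples are independent and identically distributed, that the inputs have a density, and that $W^\circ$ is drawn independently from a density. By Corollary 1, the iterate with the smallest training error so far is eventually an exact empirical risk minimizer for the zero-one loss.

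The corresponding loss class has finite VC dimension $V$ [25]. The classical uniform convergence bound then shows that, with probability at least $1-\delta$, the expected zero-one risk of this iterate exceeds the best in the class by $O(\sqrt{(V+\log(1/\delta))/n})$. No assumption is made on the conditional distribution of the labels.

### 7.3 Relationship between the Center of Weight Decay and Collapse

Theorem 3 holds for almost every center. The customary center, zero, behaves in the opposite way, however wide the network is.

**Theorem 4 (Collapse under ordinary weight decay).** Let $L\ge2$ and $\theta^\circ=0$. Suppose that $\sum_iy_i=0$ and that no affine function strictly separates the two classes. For every $\lambda\in(0,1]$ and $R$, there is $\eta_0>0$ with the following property. If $\eta\le\eta_0$ and $\|\theta_0\|\le R$, then almost surely all parameters except the output bias converge to zero. In particular, $\liminf_k\mathcal R(\theta_k)\ge\log2$.

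*Proof.* By Lemma 11, all trajectories stay in a closed ball $K$ that does not depend on $\eta$. Write $a=(a',c)$, and let $\omega=(a',W)$.

**Local attraction.** Since $L\ge2$, we have $f_\theta(x_i)=c+a'\cdot b_L+O(\|\omega\|^3)$. Hence $\nabla_\omega f_\theta(x_i)=S\omega+O(\|\omega\|^2)$, for a symmetric matrix $S$ of norm one that does not depend on $i$. With $r=-y_i\varphi'(g_i)$, one step gives
$$c_+=c+\eta(r-\lambda c),\qquad \omega_+=(1-\eta\lambda+\eta rS)\omega+O(\eta\|\omega\|^2).$$
Put $\tilde\omega=e^{-cS}\omega$. The terms containing $r$ cancel, and for $\|\omega\|\le\rho$ we get
$$\tilde\omega_+=(1-\eta\lambda+\eta\lambda cS)\tilde\omega+O\big(\eta(\eta+\rho)\|\tilde\omega\|\big).$$
The function $\mathcal V=e^{c^2/2}\|\tilde\omega\|$ therefore satisfies
$$\mathcal V_+\le\big(1-\eta\lambda(1-|c|+c^2)+\eta cr+C\eta(\eta+\rho)\big)\mathcal V .$$
Here $1-|c|+c^2\ge\frac34$, and balanced labels give $\mathbb Er=-\frac12\tanh(c/2)+O(\rho)$. For small $\rho$ and $\eta$, it follows that $\mathbb E\mathcal V_+\le(1-\eta\lambda/2)\mathcal V$.

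On $K$, the function $\mathcal V$ is comparable to $\|\omega\|$. Apply the maximal inequality for non-negative supermartingales, stopping when $\|\omega\|>\rho$. We obtain $\rho'>0$, independent of $\eta$, such that from $\|\omega\|\le\rho'$ the process has $\omega_k\to0$ with probability at least $\frac12$.

**Critical points for one sample.** Let $\theta^*$ be a critical point of $F=\ell_1+\frac\lambda2\|\theta\|^2$, and let $q^l=\partial f_\theta(x_1)/\partial z^l$. With all activations evaluated at $x_1$,
$$\lambda a=r\bar h^L,\qquad \lambda W_l=r\,q^l(\bar h^{l-1})^\top .$$
Thus $z^l$ is a multiple of $q^l$. By back-propagation, $q^l$ is a multiple of $(\tanh z^l_j\,\operatorname{sech}^2z^l_j)_j$. The function $\tanh z\,\operatorname{sech}^2z/z$ is even and strictly decreasing for $z>0$, so all nonzero entries of $z^l$ have the same absolute value.

Let $\sigma^l\in\{0,\pm1\}^{m_l}$ be the sign vector of $z^l$. Then $\theta^*$ lies in the linear space $\mathcal M$ of parameters of the form
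$$W_1=\sigma^1w^\top,\qquad W_l=\sigma^l\big(\mu_l(\sigma^{l-1})^\top,\ \kappa_l\big)\ \ (l\ge2),\qquad a=(\mu\sigma^L,c).$$
On $\mathcal M$, the activations and back-propagated vectors of layer $l$ are multiples of $\sigma^l$ for every input. So every SGD step preserves $\mathcal M$. Moreover, $f_\theta(x)$ is a monotone function of $w\cdot\bar x$ there. Since the classes are not linearly separable, every network in $\mathcal M$ misclassifies some sample.

**Reaching the attracting region.** By Lemma 11, from any such $\theta^*\in K$, a list of at most $T/\eta$ samples leads within $\rho'/2$ of zero, where $T$ does not depend on $\eta$. On bounded sets each step is $(1+C\eta)$-Lipschitz. The same list therefore leads within $\rho'$ of zero from every point of $K$ within $\rho''=e^{-CT}\rho'/2$ of $\theta^*$.

Repeating sample $1$ is gradient descent on $F$. On $K$, the gradient of $F$ is bounded away from zero outside the $\rho''$-neighborhood of its critical points in $K$. For small $\eta$, this neighborhood is thus reached in $O(1/\eta)$ steps.

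Consequently, from every state of the process, the conditional probability that $\omega_k\to0$ is at least $\frac12n^{-O(1/\eta)}$. By Lévy's zero-one law, the event has probability one. A constant predictor has risk at least $\log2$ on balanced labels, which gives the last claim. ∎

In this limit the per-sample gradients of all hidden layers vanish, as the argument of [2] requires, although the network has retained nothing about the inputs.

## 8 Conclusion

This paper establishes a pocket convergence theorem for deep tanh networks. For generic inputs and arbitrary binary labels, sampling one example at a time leads to a classifier of minimum training error, with no relation required between the size of the network and the size of the data. The proof uses the cancellation of per-sample gradients to steer the hidden layers, and the fitting error to rescale the output layer. Weak decay toward a random center makes success almost sure, whereas decay toward zero can make collapse almost sure.

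Three questions remain open. We do not know whether success is almost sure with no weight decay, where Theorem 3 gives only positive probability. Our argument does not cover the multi-class softmax loss or non-smooth activations. Finally, it would be valuable to identify data for which the hitting time is short.
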